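# Wireless Power Transfer with Absent Users: How Far the All-or-None Scheme Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Huang and Zhang deter free riding on wireless power by transmitting nothing unless all $K$ users enroll. One failed device therefore shuts down the network. We study how much welfare can survive $j$ absences when the budget must balance and enrolling must remain weakly dominant. For concave utilities and a convex cost, let $W$ be the participants' optimal welfare, and let $\Phi(x)$ be their highest welfare when the utility delivered is at most $x$. On one channel, we attain the $j$-fold iterate $\Phi^j(W)$ at every profile. On any number of channels, with utilities bounded by one and $K\ge4$, we attain it within $j\sqrt K$. A shortfall of order $\sqrt K$ is unavoidable already for two channels and one absence. For bounded i.i.d. utilities, fixed power limits and fixed $j$, no scheme exceeds $\Phi^j(W)$ by more than $o(K)$ in expectation. Finally, if utilities and cost are private and every Nash equilibrium under full enrollment must be exactly efficient, then shutdown is the only possible response to an absence. Sacrificing an arbitrarily small fraction of welfare makes our allocations Nash implementable whenever two or more users enroll.

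**Index Terms**—Wireless Power Transfer, Public Goods, Voluntary Participation, Fault Tolerance, Nash Implementation.

## 1 Introduction

### 1.1 Motivation

In wireless power transfer, an energy transmitter (ET) radiates power that every nearby energy user (EU) can harvest, whether or not he pays. Zhang, Huang and Zhang [1] finance this public good in two phases. In Phase I, each of the $K$ EUs decides whether to participate. If all do, a Lindahl tax mechanism selects the optimal power in Phase II. Otherwise the ET stays silent. This *all-or-none* threat makes participation weakly dominant.

The threat is also carried out when nobody cheats. A sensor with an empty battery cannot answer, and the ET cannot tell it from a free rider. The authors of [1] note that irrational EUs could make their scheme fragile, and they leave the matter open.

### 1.2 Challenges

Whatever the ET transmits after one absence is what a free rider would get. This limits that transmission. Financing it limits the transmission after two absences, and so on.

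The ET must also choose these transmissions without knowing what the absent EUs want. With several channels, the departure of one EU can move power onto the very channel that he prefers.

### 1.3 Solution Approach and Contributions

**Question 1.** How much welfare can be retained after $j$ absences?

**Question 2.** Can it be retained when utilities and costs are private?

Our starting point is an accounting constraint. Roughly, the *gross utility* delivered after $j+1$ absences cannot exceed the *net welfare* after $j$ absences. Iterating this constraint gives the benchmark $\Phi^j(W)$. Our contributions are as follows.

- *Welfare Limit:* For bounded i.i.d. utilities, no scheme beats the benchmark beyond a sampling error (Theorem 1).
- *Single Channel:* A deterministic rule meets the benchmark exactly (Theorem 2).
- *Multiple Channels:* For utilities bounded by one, the shortfall is at most $j\sqrt K$ (Theorem 3). Order $\sqrt K$ is necessary for two channels and $j=1$ (Theorem 4).
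- *Private Information:* Exact efficiency in all equilibria forces all-or-none (Theorem 5). An arbitrarily small efficiency loss removes this obstruction (Theorem 6).

For example, when cost is quadratic in the utility delivered, the benchmark is $3/4$ of the optimal welfare after one absence, $39/64$ after two, and asymptotically $4/j$ after $j$. These fractions do not depend on $K$.

Section 2 discusses earlier work, and Section 3 gives the model. Sections 4–6 answer Question 1, and Section 7 answers Question 2. Section 8 works out the example. Proofs are in Appendix A.

## 2 Related Work

Saijo and Yamato [2], [3] show that voluntary participation fails when the remaining agents provide the good efficiently for themselves. Naghizadeh and Liu [4] prove a related impossibility for security games. Samejima [5], like [1], restores participation by redesigning the mechanism. These works do not optimize welfare after absences.

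It is known that arrangements which make everyone pivotal are fragile [6]–[8]. Apart from [1], the closest work is that of Mao [9]. He lets a designer choose the signatories' actions for each coalition in an environmental agreement, assumes that intending signatories drop out with a given probability, and gives an algorithm for an optimal rule. We assume no dropout distribution, allow heterogeneous private utilities and several goods, and obtain matching welfare bounds.

Our participation condition is in the spirit of Moulin's no-free-ride axiom [10]. Summing such conditions is a standard step; see [4] and, recently, Angulo [11]. Theorem 5 adapts the linearization argument of Hurwicz [12]. Theorem 6 combines Maskin's theorem [13] with the perturbation idea of virtual implementation [14], [15]; here the perturbation must also preserve participation. Eliaz [16] studies a different kind of fault, in which agents misbehave inside the mechanism.

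## 3 System Model and Problem Formulation

### 3.1 System Model

The ET (agent $0$) knows the set $\mathcal K$ of $K$ EUs. Her power vector on $N$ channels lies in
$$\mathcal P=\Big\{p\in\mathbb R_+^N:\ \sum_n p_n\le P_{\max},\ p_n\le P_{{\rm peak},n}\Big\},$$
where all limits are positive. Her cost $C$ is continuous, convex and nondecreasing on $\mathcal P$, with $C(0)=0<C(p)$ for $p\ne0$. We set $C=\infty$ outside $\mathcal P$.

EU $k$ has utility $U_k(p)=u_k(h_k\cdot p)$. Here $h_k\ge0$, and $u_k$ is continuous, concave and nondecreasing, with $u_k(0)=0$. Unlike [1], we do not require strict concavity or smoothness. We say that utilities are *bounded* if it is known that every $u_k\le1$. The private types are $(C,\mathcal P)$ and the $U_k$.

Throughout, $S$ is the set of participants and $j=K-|S|$. For $k\in S$, write $S'=S\setminus\{k\}$. Define
$$V_S=\sum_{k\in S}U_k,\qquad SW_S=V_S-C,\qquad W_S=\max_{\mathcal P}SW_S .$$
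An *outcome* for $S$ consists of a lottery over $p\in\mathbb R_+^N$ with bounded support and taxes $(t_k)_{k\in S\cup\{0\}}$ that sum to zero. The payoffs are $J_k=\mathbb E U_k(p)-t_k$ and $J_0=-\mathbb E C(p)-t_0$. An EU who stays out pays nothing and receives $\mathbb E U_k(p)$.

### 3.2 Desirable Mechanism Properties

A *rule* assigns an outcome to each $S$ and each profile of types of $S\cup\{0\}$. Write $p(S)$ for its random power vector. The rule is *robust* if, for all types and all $S$,
$$J_0(S)\ge0,\qquad J_k(S)\ge \mathbb E\,U_k\big(p(S\setminus\{k\})\big)\quad(k\in S).\tag{1}$$
Thus the ET recovers her expected cost, and participation is a best response whoever else is absent.

A *scheme* specifies, for each $S$, a simultaneous-move Phase II game among $S\cup\{0\}$ that has a pure Nash equilibrium (NE) at every type profile. As in [1], we use pure NEs. A scheme is robust if (1) holds whichever NEs are played. The scheme of [1] has this property on its domain.

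### 3.3 Problem Formulation

We want to maximize the welfare $\mathbb E\,SW_S(p(S))$ subject to robustness. Selecting NEs turns a robust scheme into a robust rule, so limits on rules also apply to schemes. Summing (1) gives the constraint behind those limits:
$$\sum_{k\in S}\mathbb E\,U_k\big(p(S\setminus\{k\})\big)\le \mathbb E\,SW_S(p(S)).\tag{2}$$

## 4 The Welfare Benchmark

Let $V\ge0$ be continuous and concave on $\mathcal P$, with $V(0)=0$. For $x\in[0,\infty]$, define
$$\Phi_V(x)=\max_{p\in\mathcal P}\big\{\min(V(p),x)-C(p)\big\},$$
and let $q_V(x)$ be the maximizer of least Euclidean norm.

**Definition 1 (Benchmark).** Set $w_{-1}(V)=\infty$ and $w_i(V)=\Phi_V(w_{i-1}(V))$ for $i\ge0$.

For $V=V_S$ we write $\Phi_S$, $q_S$ and $w_i(S)$. Thus $w_0(S)=W_S$ and $w_j(S)=\Phi_S^j(W_S)$.

**Lemma 1.**

(a) On $[0,\infty)$, $\Phi_V$ is nonnegative, nondecreasing, concave and 1-Lipschitz. Every lottery on $\mathcal P$ satisfies $\mathbb E[V-C]\le\Phi_V(\mathbb EV)$.

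(b) If $0\le x\le w_0(V)$, then $V(q_V(x))=x$. Moreover, $q_V(x)$ is a cheapest point with $V\ge x$, and its welfare is $\Phi_V(x)$.

(c) If $\delta\ge0$, $V\le \tilde V+\delta$ and $x\le\tilde x+\delta$, then $\Phi_V(x)\le\Phi_{\tilde V}(\tilde x)+\delta$. Hence $w_i(V)\le w_i(\tilde V)+\delta$ for all $i\ge0$.

The next bound holds even if the ET knows the distribution of utilities and observes the participants' types.

**Theorem 1 (Welfare Limit).** Let the utilities be bounded and i.i.d. Put $\bar V=K\,\mathbb EU_1$ and $\xi=\mathbb E\max_{\mathcal P}(V_{\mathcal K}-\bar V)$. Let a uniformly random set of $j<K$ EUs be absent. Every robust rule that is measurable in the utilities satisfies
$$\mathbb E\,SW_S(p(S))\le(1-j/K)\,w_j(\bar V)+(j+1)\xi .$$
For identical EUs, $\xi=0$.

## 5 Single-Channel Allocation

**Rule 1.** Let $N=1$ and $p_i=q_S(w_{i-1}(S))$ for $i\ge0$. Transmit $p_j$, and charge participant $k$ the tax $U_k(p_j)-U_k(p_{j+1})$.

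**Theorem 2 (Exact Attainment).** Rule 1 is robust. At every profile, its taxes on EUs are nonnegative and sum to the cost, and its welfare equals $w_j(S)$.

The ET descends a ladder $p_0\ge p_1\ge\cdots$, one step per absence. Each participant pays his value for the next step. The ladder changes when he leaves, but the proof shows that it never changes in his favor.

## 6 Multi-Channel Allocation

From now on we specify a rule by its lottery and the EUs' payoffs. The taxes are then $t_k=\mathbb EU_k-J_k$, and $J_0=\mathbb E\,SW_S-\sum_{k\in S}J_k$.

### 6.1 A Smoothed Rule

With several channels, an EU may prefer $q_{S'}(x)$ to $q_S(x)$. The next lemma shows that this advantage nearly disappears on average over $x$.

**Lemma 2.** Let utilities be bounded, $0\le a\le b\le W_{S'}$ and $b+1\le W_S$. Then
$$\int_a^bU_k(q_{S'}(x))\,dx\le\int_a^{b+1}U_k(q_S(z))\,dz.$$

**Rule 2.** Put $D=2\sqrt K$, $g_1=W_S$ and $g_{i+1}=[\Phi_S(g_i)-\sqrt K]_+$, where $[x]_+=\max(x,0)$.

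- If $j=0$, transmit $q_S(\infty)$.
- If $j\ge1$, draw $X$ uniformly from $[g_j-D+1,\ g_j-1]$ and transmit $q_S([X]_+)$.

In both cases, set
$$J_k=\frac1{D-2}\int_{[g_{j+1}-D]_+}^{g_{j+1}}U_k(q_S(z))\,dz .$$

**Theorem 3 (Approximate Attainment).** For bounded utilities, $K\ge4$ and any $N$, Rule 2 is robust. At every profile its welfare is at least $w_j(S)-j\sqrt K$.

**Corollary 1 (Optimal Welfare).** In the setting of Theorem 1, fix $j$, $\mathcal P$ and the distribution of utilities, and let $K\to\infty$. The cost may depend on $K$. The expected welfare of every measurable robust rule is at most $\mathbb E\,w_j(S)+o(K)$. Rule 2 attains $w_j(S)-o(K)$ at every profile.

### 6.2 A Lower Bound for Two Channels

The order $\sqrt K$ in Theorem 3 cannot be reduced.

**Theorem 4 (Cost of a Second Channel).** There is a constant $c>0$ such that the following holds for all sufficiently large odd $K$. For $N=2$ and bounded utilities, every robust rule has welfare at most $w_1(S)-c\sqrt K$ at some profile with one absence.

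The proof uses piecewise linear instances with two groups of EUs, each harvesting one channel. To stay near the benchmark, the ET must shift a constant amount of power toward a group as it loses $O(\sqrt K)$ members. Some departure then shifts $\Omega(1/\sqrt K)$ power toward the departing EU. Since $\Omega(K)$ EUs have this option, their outside options total $\Omega(\sqrt K)$ more than the benchmark allows.

### 6.3 A Rule without a Utility Bound

Theorem 3 is informative only for large networks. The following rule also covers small networks and unbounded utilities.

**Rule 3.** Let $a_S(\tau)$ be the least-norm maximizer of $\tau V_S-C$. Let $T_i$ be the minimum of $i$ independent uniform variables on $[0,1]$, with $T_0=1$. Transmit $a_S(T_j)$, and set $J_k=\mathbb E\,U_k(a_S(T_{j+1}))$.

The averaging along a ray resembles Aumann–Shapley pricing [17].

**Proposition 1.** Rule 3 is robust. If $W_S>0$ and $\kappa=C(p^*)/V_S(p^*)$ at an optimum $p^*$, its welfare is at least $(1-\kappa)^jW_S$. For given $j$ and $\kappa\in(0,1)$, no larger factor can be guaranteed by robust rules for all $K$.

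## 7 Nash Mechanism

We now require the types to be elicited through a game. Under the exact efficiency requirement of [1], no improvement is possible.

**Theorem 5 (All-or-None Is Forced).** Consider either all types of Section 3.1 or those with bounded utilities. Suppose that a scheme is robust, and that every NE for $S=\mathcal K$ maximizes welfare at every profile. Then every NE for every $S\ne\mathcal K$ transmits zero power almost surely.

The reason is that an equilibrium of a nearly linear economy with almost no surplus remains an equilibrium when the other agents' surplus is restored. The nearly linear EU then earns almost nothing, so free riding must also give him almost nothing. The proof applies as well to the strictly concave utilities and smooth costs of [1].

**Theorem 6 (Implementation).** Take any of Rules 1–3 on its stated domain, and let $\varepsilon\in(0,1)$. There is a robust scheme in which, whenever $|S|\ge2$, every NE has at least $1-\varepsilon$ times the welfare of that rule.

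This is an existence result. Its games come from Maskin's theorem and have much larger message spaces than those of [1]. We do not provide dynamics that converge to their equilibria.

## 8 Numerical Results

The simulations in [1] use $u_k(q)\propto q^{1-\alpha}$ and $C(p)\propto(\sum_np_n)^\zeta$. Take $\zeta=2(1-\alpha)$, for instance $\zeta=1.1$ and $\alpha=0.45$, and suppose that the power limits are slack.

Let $V^*$ be the total utility at the optimum. By homogeneity and the first-order condition, delivering utility $yV^*$ with $y\le1$ has least cost $y^2V^*/2$. Hence $r_j=w_j(S)/W_S$ satisfies
$$r_0=1,\qquad r_{j+1}=r_j-r_j^2/4 .$$
Since $1/r_{j+1}-1/r_j=1/(4-r_j)$, we have $r_j\sim4/j$. Scaling down the optimum gives $\max(\tau V_S-C)\ge\tau^2W_S$ for $\tau\in[0,1]$. By (7) below, Rule 3 therefore retains at least the fraction $2/(j+2)$.

| Fraction of $W_S$ retained | $j=0$ | $1$ | $2$ | $3$ | $5$ |
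|---|---|---|---|---|---|
| All-or-none [1] | 1 | 0 | 0 | 0 | 0 |
| Rule 3 guarantee, any $N$ | 1 | 0.667 | 0.500 | 0.400 | 0.286 |
| Benchmark (Rule 1 if $N=1$) | 1 | 0.750 | 0.609 | 0.517 | 0.399 |

## 9 Conclusion

In large networks with bounded i.i.d. utilities, dominant-strategy participation costs one application of $\Phi$ per absence. All-or-none is forced by exact Nash efficiency, but an arbitrarily small concession recovers almost all of this benchmark. Two questions remain open: whether short messages and convergent dynamics suffice, and how the multi-channel shortfall depends on $j$.

## Appendix A: Proofs

The least-norm maximizers used above are Borel functions of $x$ or $\tau$. Indeed, they are pointwise limits of the continuous maximizers obtained by subtracting $\|p\|^2/n$ from the objective. We also use that $C(\lambda p)<C(p)$ for $p\ne0$ and $0\le\lambda<1$.

### A.1 Proof of Lemma 1

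(a) The objective is jointly concave in $(p,x)$, nondecreasing and 1-Lipschitz in $x$, and zero at $p=0$. The claim about lotteries follows from $V(p)-C(p)\le\Phi_V(V(p))$ and Jensen's inequality.

(b) Let $q=q_V(x)$. If $V(q)>x$, shrinking $q$ slightly improves the objective. If $V(q)<x$, then $V(q)-C(q)<w_0(V)$, and a small step toward a welfare optimum improves it. Hence $V(q)=x$. The remaining claims follow from the optimality of $q$.

(c) Use $\min(V,x)\le\min(\tilde V,\tilde x)+\delta$, and induct on $i$. ∎

### A.2 Proof of Theorem 1

Let $S_i$ be a uniformly random set of size $K-i$, independent of the types. Put
$$\lambda_i=1-i/K,\qquad x_i=\mathbb E\,SW_{S_i}(p(S_i)),\qquad v_i=\mathbb E\,\bar V(p(S_i)).$$

Given $S_i$ and its members' types, the conditional mean of $V_{\mathcal K}-\bar V$ is $V_{S_i}-\lambda_i\bar V$. By Jensen's inequality, $\mathbb E\max(V_{S_i}-\lambda_i\bar V)\le\xi$. Since $C\ge\lambda_iC$, Lemma 1(a) gives
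$$x_i\le\lambda_i\Phi_{\bar V}(v_i)+\xi .$$

For fixed $S$, the power $p(S\setminus\{k\})$ is independent of $U_k$. Its expected utility to $k$ is therefore $\mathbb E\bar V(p(S\setminus\{k\}))/K$. Averaging (2) gives $\lambda_iv_{i+1}\le x_i$.

Thus $z_i=x_i/\lambda_i$ satisfies $z_0\le w_0(\bar V)+\xi$ and $z_{i+1}\le\Phi_{\bar V}(z_i)+\xi/\lambda_{i+1}$. By Lemma 1(a),
$$z_j\le w_j(\bar V)+\sum_{i=0}^j\xi/\lambda_i .$$
Multiply by $\lambda_j$ and use $\lambda_j\le\lambda_i$. ∎

### A.3 Proof of Theorem 2

Write $w_i=w_i(S)$. Lemma 1(b) gives $SW_S(p_i)=w_i=V_S(p_{i+1})$. Since $V_S(p_i)\ge w_i$ and $C$ is strictly increasing, it also gives $p_{i+1}\le p_i$. The taxes are therefore nonnegative, and they sum to $V_S(p_j)-w_j=C(p_j)$.

Use primes for the quantities of $S'$. We claim that $V_S(p_i')\le w_{i-1}$ for all $i\ge0$. This is trivial for $i=0$. If it holds for $i$, then
$$w_i=\Phi_S(w_{i-1})\ge SW_S(p_i')=w_i'+U_k(p_i')\ge w_i'+U_k(p_{i+1}')=V_S(p_{i+1}'),$$
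which proves the claim.

In particular, $V_S(p'_{j+1})\le V_S(p_{j+1})$. All summands of $V_S$ are nondecreasing in the same scalar, so $U_k(p'_{j+1})\le U_k(p_{j+1})=J_k$. This is (1). ∎

### A.4 Proofs of Lemma 2, Theorem 3 and Corollary 1

*Lemma 2.* The left side is the area of
$$A=\{(x,z):\ a\le x\le b,\ \ x<z<x+U_k(q_{S'}(x))\}.$$
Take $(x,z)\in A$. Then $a<z<b+1$ and $V_S(q_{S'}(x))>z$. Shrinking $q_{S'}(x)$ slightly shows that $C(q_S(z))<C(q_{S'}(x))$.

Since $q_{S'}(x)$ is a cheapest point with $V_{S'}\ge x$, it follows that $V_{S'}(q_S(z))<x$. Hence
$$z-U_k(q_S(z))<x<z .$$
The section of $A$ at $z$ thus has length at most $U_k(q_S(z))$. Fubini's theorem finishes the proof. ∎

*Theorem 3.* Write $g=g_{j+1}(S)$ and $g'=g_{j+1}(S')$. Since $V_{S'}\le V_S\le V_{S'}+1$, Lemma 1(c) and induction give $g-1\le g'\le g$. Also $g'\le W_{S'}$ and $g\le W_S\le K$.

If $g'\le1$, nothing is transmitted after $k$ leaves. Otherwise, apply Lemma 2 with $a=[g'-D+1]_+\ge[g-D]_+$ and $b=g'-1$. In both cases $\mathbb EU_k(p(S'))\le J_k$.

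By Lemma 1(b),
$$\sum_{k\in S}J_k=\frac1{D-2}\int_{[g-D]_+}^gz\,dz .$$
If $g\ge D$, this equals $D(g-D/2)/(D-2)$, which is at most $g$ because $D^2=4K\ge4g$. If $g<D$, it equals $g^2/(2D-4)$, which is at most $g$ because $D\ge4$.

For $j=0$ the welfare is $g$. For $j\ge1$ it is $\mathbb E\Phi_S([X]_+)$. By Lemma 1(a), this is nonnegative and at least $\Phi_S(g_j)-\mathbb E(g_j-X)=\Phi_S(g_j)-\sqrt K$. The welfare is thus always at least $g$, so $J_0\ge0$. Finally, Lemma 1(a) and induction give $g_{j+1}\ge w_j(S)-j\sqrt K$. ∎

*Corollary 1.* The uniform law of large numbers [18] states that averages of i.i.d., uniformly bounded, continuous functions on a compact Euclidean set converge uniformly to their mean, almost surely. By bounded convergence, both $\xi$ and $\mathbb E\max|V_S-\bar V|$ are $o(K)$. Lemma 1(c) then gives $\mathbb E|w_j(S)-w_j(\bar V)|=o(K)$. Apply Theorems 1 and 3. ∎

### A.5 Proof of Theorem 4

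**Instances.** Let $K=2M+1$, $r=\lceil20\sqrt M\rceil$ and $Q=M-7r$, with $M$ large. Take $\mathcal P=[0,1]^2$ and, writing $s=p_1+p_2$,
$$C(p)=\frac Q4s+\frac Q2[s-1]_++4rp_2 .$$
An EU of type $n\in\{1,2\}$ has utility $\min(p_n,1)$.

For each integer $u\in[3r,6r]$, *profile $u$* has $M-u$ participants of type 1, $M+u$ participants of type 2, and one absentee. On $\mathcal P$ its total utility is
$$V_u(p)=(M-u)s+2up_2 .$$
Welfare increases in both coordinates. Its maximum is therefore $W=2M-Q-4r=M+3r$, for every $u$.

Let $L\ge0$ be the least number such that the rule has welfare at least $w_1-L$ on all these profiles, under every assignment of identities. Let $(x_u,y_u)$ be its mean power at profile $u$, averaged over the lottery and over those assignments. By concavity, this point also has welfare at least $w_1-L$. Put
$$s_u=x_u+y_u,\qquad e_u=W-V_u(x_u,y_u),\qquad e_u^-=[-e_u]_+ .$$

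**Consequences of near-optimality.** Let $\tau=2r/u\in[1/3,2/3]$. Then
$$V_u-C=(1-\tau)V_u+\psi(s),\qquad \psi(s)=\tau(M-u)s-\frac Q4s-\frac Q2[s-1]_+ .$$
Since $r=o(M)$, the slope of $\psi$ is at least $M/13$ below $1$ and at most $-M/13$ above $1$.

The point with $s=1$ and
$$p_2=y_u^*:=\frac12+\frac{3r}{2u}\in[3/4,1]$$
is feasible and has $V_u=W$. Hence $w_1\ge(1-\tau)W+\psi(1)$, and so
$$(1-\tau)e_u+\frac M{13}|s_u-1|\le L .$$
It follows that
$$e_u\le3L,\qquad M|s_u-1|\le13(L+e_u^-).\tag{3}$$
Combining (3) with the identity $2u(y_u^*-y_u)=e_u+(M-u)(s_u-1)$ gives
$$|y_u-y_u^*|\le3(L+e_u^-)/r.\tag{4}$$

**Consequences of robustness.** For $u>3r$, consider full participation by $M-u+1$ EUs of type 1 and $M+u$ EUs of type 2. The optimal welfare is at most $W+1$. Removing an EU of type 1 gives profile $u$, and removing one of type 2 gives profile $u-1$. Averaging (2) over identities yields
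$$(M-u+1)x_u+(M+u)y_{u-1}\le W+1 .$$
Therefore
$$(M+u)(y_{u-1}-y_u)\le e_u+1.\tag{5}$$

**Comparison.** If $L+1>r/600$, we are done. Assume otherwise.

In each of the blocks $(3r,4r]$ and $(5r,6r]$, the $r$ differences $y_{u-1}-y_u$ sum to at least $-1$. So there are $u'\in(3r,4r]$ and $u''\in(5r,6r]$ at which the difference is at least $-1/r$. At these two indices, (5) gives $e_u^-\le1+2M/r$. Then (4) gives
$$|y_u-y_u^*|\le\frac{3(L+1)}r+\frac{6M}{r^2}\le0.02 .$$
Since $y^*_{u'}\ge7/8$ and $y^*_{u''}\le4/5$, we obtain $y_{u'}-y_{u''}>1/30$.

On the other hand, (3) and (5) bound every difference $y_{u-1}-y_u$ by $(3L+1)/M$. Hence
$$\frac1{30}<y_{u'}-y_{u''}\le\frac{3r(3L+1)}M .$$
Thus $3L+1>M/(90r)$, and $L=\Omega(\sqrt K)$. ∎

### A.6 Proof of Proposition 1

Adding the optimality inequalities for $a_S(\tau)$ and $a_{S'}(\tau)$ gives $U_k(a_{S'}(\tau))\le U_k(a_S(\tau))$ for $\tau>0$. Taking $\tau=T_{j+1}$ proves the participation condition.

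Let $F(\tau)=\max(\tau V_S-C)$. This function is convex, $F(0)=0$, and $V_S(a_S(\tau))$ is a subgradient at $\tau$. For $Z$ uniform on $[0,1]$, it follows that
$$\mathbb E\,V_S(a_S(\min(\tau,Z)))=F(\tau)+(1-\tau)V_S(a_S(\tau))=SW_S(a_S(\tau)).\tag{6}$$
Averaging (6) over $\tau=T_j$ shows that $\sum_kJ_k$ equals the welfare. Hence $J_0=0$.

The welfare is $W_S$ for $j=0$. For $j\ge1$, (6) and integration by parts show that it equals
$$\int_0^1(j+1)(1-\tau)^jF'(\tau)\,d\tau=j(j+1)\int_0^1(1-\tau)^{j-1}F(\tau)\,d\tau.\tag{7}$$
Substituting $F(\tau)\ge V_S(p^*)[\tau-\kappa]_+$ gives the lower bound $V_S(p^*)(1-\kappa)^{j+1}=(1-\kappa)^jW_S$.

For tightness, take $\mathcal P=[0,1]$, $U_k(p)=\min(p,1)/K$ and $C(p)=\lambda\kappa p$, where $\lambda=1-j/K$. The participants' cost ratio is $\kappa$, and $W_S=\lambda(1-\kappa)$. By Theorem 1, some $S$ has welfare at most $\lambda(1-\lambda\kappa)^{j+1}$. Let $K\to\infty$. ∎

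### A.7 Proof of Theorem 5

Fix $k$, the types of all other agents, and an NE for $\mathcal K\setminus\{k\}$ with power $p'$. Give EU $k$ the type $h_k=(1,\dots,1)$, $u_k(q)=1-e^{-q}$. Let $O$ be the set of maximizers of $SW_{\mathcal K}$.

**Supporting prices.** Regard each $U_l$ as a concave function on $\{p:h_l\cdot p\ge0\}$. Since $\mathcal P$ has nonempty interior, the subdifferential sum rule applies at a point of $O$. It gives vectors $R_l=r_lh_l$, with $r_l\ge0$ and $r_k>0$, such that this point maximizes each $U_l(p)-R_l\cdot p$ and also $R\cdot p-C(p)$, where $R=\sum_lR_l$. These functions sum to $SW_{\mathcal K}$, so every point of $O$ maximizes each of them.

Let $B=1$ for bounded utilities and $B=\infty$ otherwise. Put $L_l(p)=\min(R_l\cdot p,B)$. On $O$ we have $R_l\cdot p\le U_l(p)\le B$, so $L_l(p)=R_l\cdot p$ there. Since $U_l-B\le0$, every point of $O$ also maximizes $U_l-L_l$.

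**Flattening.** For $\eta\in(0,1)$, define the admissible types
$$U_l^\eta=\eta U_l+(1-\eta)L_l,\qquad C^\eta(p)=\eta C(p)+(1-\eta)R\cdot p .$$
Their welfare function is at most $\eta SW_{\mathcal K}$, with equality on $O$. Take an NE for $\mathcal K$ at these types. By efficiency, its lottery is supported on $O$. Its payoffs are nonnegative by (1) and sum to $\eta W_{\mathcal K}$. Hence $J_k\le\eta W_{\mathcal K}$.

Now restore the original type of every agent except $k$. This adds $(1-\eta)\mathbb E(U_l-L_l)$ to the payoff of EU $l$, and $(1-\eta)\mathbb E(R\cdot p-C)$ to the ET's payoff from feasible lotteries. The equilibrium lottery maximizes each added term. The same messages therefore remain an NE, and $k$'s payoff is unchanged.

At this mixed profile, (1) gives
$$\eta W_{\mathcal K}\ge\mathbb E\,U_k^\eta(p')\ge(1-\eta)\,\mathbb E\,L_k(p').$$
Letting $\eta\to0$ shows that $p'=0$ almost surely.

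**Smaller sets.** Suppose that all NEs for $S$ transmit zero at all profiles. Then (2) gives $\mathbb EU_k(p(S\setminus\{k\}))=0$ for each $k\in S$. Choosing $U_k$ as above shows that all NEs for $S\setminus\{k\}$ transmit zero. Induct downward. ∎

### A.8 Proof of Theorem 6

We use Maskin's theorem [13] in the following form. Call a map $f$ from type profiles to outcomes *monotonic* if $f(\tilde\theta)=f(\theta)$ whenever, for every agent, each outcome weakly worse than $f(\theta)$ at $\theta$ remains weakly worse at $\tilde\theta$. Suppose there are at least three agents and no agent ever has a most preferred outcome, so that the no-veto-power condition is vacuous. Then, for every monotonic $f$, some game has $\{f(\theta)\}$ as its set of pure NE outcomes at every $\theta$.

**A robust perturbation.** Let $G_S=\{p\in\mathcal P:SW_S(p)>0\}$. Put $\rho_S=1-C/V_S$ on $G_S$ and $\rho_S=0$ elsewhere. Then $\rho_{S'}\le\rho_S$.

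Draw $z$ from a fixed distribution that gives positive mass to every point of $\mathbb Q_+^N$. If $z\in G_S$, transmit $z$ with probability $\rho_S(z)^j$. In all other cases transmit zero. Set
$$J_k=\mathbb E\big[\rho_S(z)^{j+1}U_k(z)\big].$$
These payoffs sum to the welfare, which is nonnegative. By leaving, EU $k$ would get $\mathbb E[\rho_{S'}(z)^{j+1}U_k(z)]\le J_k$. This rule is therefore robust.

Let $f$ mix the chosen rule, with weight $1-\varepsilon$, and this perturbation, with weight $\varepsilon$. Since (1) is linear, $f$ is robust. It also has the required welfare. Its lottery has atoms at $0$ and on a dense subset of $G_S$.

**Dependence on $G_S$ only.** Every objective maximized in Rules 1–3 is at most $SW_S$ and vanishes at $0$. If its maximum is zero, the least-norm maximizer is $0$. Otherwise all its maximizers lie in $G_S$. Hence the lottery and taxes of $f$ depend only on $G_S$ and on the restrictions of the types to $G_S$.

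**Monotonicity.** Fix $S$ with $|S|\ge2$. Let $\mu$ be the lottery of $f(\theta)$, and let $\tilde\theta$ be as in the definition of monotonicity.

For any $p$, consider the outcome that transmits $p$ surely, with taxes that make EU $k$ indifferent to $f(\theta)$ at $\theta$. It remains weakly worse at $\tilde\theta$, so
$$\tilde U_k(p)-U_k(p)\le\mathbb E_\mu[\tilde U_k-U_k].$$
Thus every atom of $\mu$ maximizes $\tilde U_k-U_k$. Since $0$ is an atom, $\tilde U_k\le U_k$ everywhere, with equality at every atom.

For the ET, the comparison with $p=0$ first shows that $\mathbb E_\mu\tilde C$ is finite. The same argument then gives $\tilde C\ge C$ on $\mathcal P$, with equality at every atom. An outcome with $p\notin\mathcal P$ is worse for her at $\theta$ whatever the taxes, which forces $\tilde C(p)=\infty$.

These inequalities give $\tilde G_S\subseteq G_S$. The new feasible set is closed and the atoms are dense in $G_S$, so by continuity the two profiles agree on $G_S$. Hence $\tilde G_S=G_S$ and $f(\tilde\theta)=f(\theta)$.

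Taxes are unbounded, so no agent has a most preferred outcome. Maskin's theorem therefore supplies a game for each $S$ with $|S|\ge2$. For $|S|\le1$, use zero power and zero taxes. This satisfies (1) for those sets and only lowers the outside options of larger sets. ∎
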